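# WAVELET SUBSPACES WITHOUT NON-NEGATIVE FUNCTIONS, AND TWO SHARP DECAY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Walter and Shen asked whether the space $V_0$ of an orthogonal scaling function contains a non-zero non-negative function. They showed that it does when the scaling function is continuous with compact support. We show that in general it need not, and find how far their result extends. For continuous scaling functions bounded by a regular majorant $w$, a non-zero non-negative function is guaranteed exactly when $w(x)=O(1/|x|)$, and a probability density exactly when $w$ is integrable. Densities can be absent from every $V_m$ even for an integrable $C^\infty$ scaling function. For continuous scaling functions of compact support, we also find the critical exponential rate of decay of a non-negative element of $V_0$.

*Key words and phrases.* scaling function, non-negative function, probability density, wavelet estimator.

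## 1. Introduction.

Suppose that a density is to be estimated from a sample $X_1,\dots,X_N$. An orthogonal scaling function $\varphi$, with multiresolution $\{V_m\}$, provides the linear estimator

$$f_{m,N}(x)=\frac{2^m}{N}\sum_{i=1}^N\sum_{n}\varphi(2^mx-n)\,\varphi(2^mX_i-n).\tag{1}$$

This belongs to $V_m$, and a threshold estimator with a finest level also belongs to one of these spaces. Both may take negative values. Choosing $\varphi\ge0$ is not an option if $\varphi$ is to be continuous, by a theorem of Janssen [J].

Walter and Shen [W-S, §2.2] therefore asked whether $V_0$ contains any non-zero $f\ge 0$. For continuous $\varphi$ of compact support and integral 1, they proved that the Abel mean

$$\rho_r(x)=\sum_n r^{|n|}\varphi(x-n)\tag{2}$$

is non-negative when $r<1$ is close to 1. Its translates form a Riesz basis of $V_0$. If a normalized $\rho_r$ replaces $\varphi$ in (1), the estimator is a density and still lies in $V_m$. (See also [W-S2].)

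This construction has since been carried over to compactly supported scaling vectors (see [R-V]). Del Aguila Pla and Unser [A-U] obtain a density by projecting onto the set of densities in a shift-invariant space, which requires that set to be non-empty. Other remedies, such as truncating [G] or estimating the square root [P-V], give up membership in $V_m$. We know of no earlier example of a continuous scaling function for which the answer to the question is negative. Slow decay alone does not give one, since the Shannon space contains Fejér kernels.

To measure decay, write $\langle x\rangle=1+|x|$. We call

$$w(x)=\ell(\langle x\rangle)/\langle x\rangle$$

a *regular majorant* if $\ell:[1,\infty)\to(0,\infty)$ is monotone and $t\ell(t)$ is non-decreasing. Up to bounded factors this includes $\langle x\rangle^{-\alpha}\log^b(2+|x|)$ for $\alpha<2$ and all real $b$. Since $w\ge \ell(1)\langle x\rangle^{-2}$, every Schwartz function is $O(w)$. For continuous scaling functions with $\varphi=O(w)$, there are three cases.

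a. If $\int w<\infty$, then $V_0$ has a Riesz basis consisting of the translates of a positive density.

b. If $\int w=\infty$ and $\ell$ is bounded, then $V_0$ contains a strictly positive function. It may contain no density, even if $\varphi$ is integrable and $C^\infty$.

c. If $\ell$ is unbounded, however slowly it grows, then $V_0$ may contain no non-negative function other than 0.

Case a is a modest extension of the argument for (2). Cases b and c are the main results. The existence statements are proved in Section 2 and the examples are built in Section 3. In Section 4 we return to compact support and show that exponential tails, as in (2), cannot be avoided.

## 2. Existence of non-negative functions.

We put $\widehat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$ and denote the inverse transform by $f^\vee$. Scaling functions are real and have orthonormal integer translates. By [H-W, Ch. 7, Theorem 5.2], a real $\varphi\in L^2(\mathbb R)$ is a scaling function if and only if, for almost every $\xi$,

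(S1) $\sum_k|\widehat\varphi(\xi+k)|^2=1$;

(S2) $|\widehat\varphi(2^{-j}\xi)|\to1$ as $j\to\infty$;

(S3) $\widehat\varphi(2\xi)=H(\xi)\widehat\varphi(\xi)$, for a fixed 1-periodic function $H$.

The elements of $V_0$ are the $f$ with $\widehat f=\mu\widehat\varphi$, where $\mu$ is 1-periodic and locally square integrable. The other $V_m$ are dilates of $V_0$, so our existence questions have the same answer for every $m$.

### 2.1. Integrable majorants.

Let $\varphi$ be continuous and suppose that the numbers $e_j=\max_{0\le x\le1}|\varphi(x+j)|$ are summable. This holds in case a, where $\ell$ is necessarily non-increasing. Then $\widehat\varphi$ is continuous, and after a change of sign (S2) gives $\widehat\varphi(0)=1$. By (S1), $\widehat\varphi(k)=0$ at the other integers. Hence

$$\sum_j\varphi(x+j)=1.\tag{3}$$

We modify the Abel weights so that they absorb the tails of $\varphi$.

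**Proposition 2.1.** *Let $\varphi$ be a continuous scaling function with $\sum e_j<\infty$; then $V_0$ contains a continuous, strictly positive density whose translates form a Riesz basis of $V_0$.*

*Proof.* Choose $J$ so that the sequence $u_j=e_j1_{\{|j|>J\}}$ has sum at most $1/16$. For $0<r<1$ define the summable sequences

$$d=\sum_{k\ge0}(8u)^{*k},\qquad c=d*(r^{|n|})_n .$$

Then $c_n>0$ and $u*c\le c/8$. Also $|c_{n-j}-c_n|\le(r^{-J}-1)c_n$ for $|j|\le J$. Let $\rho=\sum c_n\varphi(\cdot-n)$. By (3), for $0\le x\le1$,

$$|\rho(x+n)-c_n|\le\sum_je_j|c_{n-j}-c_n|\le\Big((r^{-J}-1)\sum_je_j+\frac18+\frac1{16}\Big)c_n .$$

This is at most $c_n/2$ when $r$ is close to 1, so $\rho$ is positive and integrable. The Fourier series of $c$ is a Poisson kernel divided by $1-8\sum u_je^{-2\pi ij\xi}$. It is bounded and bounded away from zero, which gives the Riesz property. Now divide $\rho$ by its integral. ∎

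### 2.2. Decay of order $1/|x|$.

When $\varphi$ is only $O(1/|x|)$, the series (3) need not converge. We shall sum over dilations in place of translations. This requires an approximation result in the norm

$$[g]_\tau=\sup_x\langle x\rangle^\tau|g(x)|.$$

We use the following elementary fact.

(∗) If $g_n\to g$ uniformly and $\sup_n[g_n]_\sigma<\infty$ for some $\sigma>\tau$, then $[g_n-g]_\tau\to0$.

**Lemma 2.2.** *Let $\varphi$ be a continuous scaling function with $|\varphi(x)|\le C/\langle x\rangle$; let $b\in C_c^\infty$ be real, $0<\tau<1$ and $\varepsilon>0$; then some $V_M$ contains a real continuous $g$ with $[g-b]_\tau<\varepsilon$.*

*Proof.* Put $\varphi_j(x)=2^j\varphi(2^jx)$. Uniformly in $j\ge0$ we have $|\varphi_j(y)|\le C/|y|$ and $|\widehat\varphi_j|\le1$. For $0<\sigma<1$, splitting at $|y|=|x|/2$ and $|y|=2|x|$ gives

$$\int_{|y|\ge1}|y|^{-1}\langle x-y\rangle^{-\sigma}dy\le C_\sigma\langle x\rangle^{-\sigma}\log(2+|x|).\tag{4}$$

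Suppose $h\in C^1$ and $|h|+|h'|\le\langle x\rangle^{-\sigma}$. Fix $\zeta\in C_c^\infty$ equal to 1 on $[-1,1]$ and put $k_x(y)=\zeta(y)h(x-y)$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\Big|\int\varphi_jk_x\Big|\le\|\widehat{k_x}\|_1\le C(\|k_x\|_2+\|k_x'\|_2)\le C\langle x\rangle^{-\sigma}.$$

The rest of the convolution is controlled by (4). Thus, uniformly in $j$,

$$|\varphi_j*h(x)|\le C_\sigma\langle x\rangle^{-\sigma}\log(2+|x|).\tag{5}$$

The same holds for $\varphi_j(-\,\cdot)$.

Let $h_j=b*\varphi_j(-\,\cdot)$ and $g_j=\varphi_j*h_j$. Applying (5) to $b$ and $b'$ shows that $[h_j]_\sigma+[h_j']_\sigma$ is bounded in $j$ for every $\sigma<1$. A second application shows the same for $[g_j]_\sigma$. By (S2) and dominated convergence,

$$\widehat g_j=\widehat b\,|\widehat\varphi(2^{-j}\cdot)|^2\longrightarrow\widehat b\quad\text{in }L^1.$$

So $g_j\to b$ uniformly, and $[g_j-b]_\tau\to0$ by (∗).

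Now fix $j$. As the integer $R$ tends to infinity, the functions

$$g_{j,R}(x)=\int_{-R}^Rh_j(y)\varphi_j(x-y)\,dy$$

converge uniformly to $g_j$, because $h_j,\varphi_j\in L^2$. They are dominated by $|h_j|*|\varphi_j|$, which by (4) has finite $[\,\cdot\,]_\sigma$ norm for every $\sigma<1$. Hence $[g_{j,R}-g_j]_\tau\to0$.

Finally fix $R$. The Riemann sums for $g_{j,R}$ on the grid $2^{-M}\mathbb Z$ converge uniformly as $M\to\infty$, since $\varphi_j$ is bounded and uniformly continuous. They are bounded by $C_{j,R}/\langle x\rangle$, so (∗) applies once more. For $M\ge j$ they belong to $V_M$, which contains $\varphi_j$ and is invariant under translation by $2^{-M}\mathbb Z$. ∎

**Theorem 2.3.** *Let $\varphi$ be a continuous scaling function with $|\varphi(x)|\le C/\langle x\rangle$; let $\frac12<\gamma<1$; then $V_0$ contains a continuous $f$ with*

$$C_1\langle x\rangle^{-\gamma}\le f(x)\le C_2\langle x\rangle^{-\gamma},\qquad C_1>0 .$$

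*Proof.* Take $\tau\in(\gamma,1)$ and $b\in C_c^\infty$ with $b\ge0$ and $b=1$ on $[-1,1]$. With $g\in V_M$ as in the lemma, put

$$F(x)=\sum_{m\ge0}2^{-\gamma m}g(2^{-m}x).$$

The series converges uniformly, and it converges in $L^2$ because $\gamma>\frac12$. Each term lies in $V_{M-m}\subset V_M$, so $F\in V_M$. Splitting the sums at the first $m\ge0$ with $2^m\ge|x|$ gives

$$\sum_{m\ge0}2^{-\gamma m}b(2^{-m}x)\ge(2\langle x\rangle)^{-\gamma},\qquad \sum_{m\ge0}2^{-\gamma m}\langle2^{-m}x\rangle^{-\tau}\le C_{\gamma,\tau}\langle x\rangle^{-\gamma}.$$

Therefore $F=O(\langle x\rangle^{-\gamma})$ and $F(x)\ge(2^{-\gamma}-\varepsilon C_{\gamma,\tau})\langle x\rangle^{-\gamma}$. Choose $\varepsilon$ small and let $f(x)=F(2^{-M}x)$. ∎

## 3. Counterexamples.

### 3.1. A family of scaling functions.

We begin with a scaling function of Meyer type. Let $G$ be smooth and even, with $0\le G\le1$ and $G(\xi)^2+G(\xi-1)^2=1$ on $[0,1]$, and with

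$$G(\xi)=\begin{cases}1,&|\xi|\le0.49,\\ 2^{-1/2},&0.495\le|\xi|\le0.505,\\ 0,&|\xi|\ge0.51.\end{cases}$$

Then $G$ satisfies (S1)–(S3). Its filter $H_0$ equals $G(2\xi)$ on $[-\frac12,\frac12]$.

As in [D-G-H], it helps to regard $k\mapsto|\widehat\varphi(\xi+k)|^2$ as a probability distribution. For selected small $\xi$ we shall move some of its mass from $k=0$ to powers of 2. Put

$$I=\{\theta:0.26\le|\theta|\le0.49\},\qquad\Omega=\bigcup_{p\ge0}2^{-p}I .$$

Each point of $\Omega+\mathbb Z$ has a unique representation $2^{-p}\theta+k$ with $p\ge0$, $\theta\in I$ and $k\in\mathbb Z$. At such a point $G$ is 1 if $k=0$ and is 0 otherwise.

Let $s_q:I\to[0,1]$, $q\ge1$, be even and measurable. Assume that $s_q=0$ for $q\le6$, and that for almost every $\theta$ only finitely many $s_q(\theta)$ are non-zero. Put $c_q=(1-s_q^2)^{1/2}$. Define $\Phi=G$ outside $\Omega+\mathbb Z$, and

$$\Phi(2^{-p}\theta+k)=\begin{cases}\prod_{l>p}c_l(\theta),&k=0,\\[2pt] 2^{-1/2}s_q(\theta)\prod_{p<l<q}c_l(\theta),&|k|=2^{q-p-1},\ q>p,\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{6}$$

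**Lemma 3.1.** *$\Phi$ is the Fourier transform of an even scaling function.*

*Proof.* The function $\Phi$ is real and even. On $\Omega+\mathbb Z$, (S1) is the telescoping identity

$$\prod_{l>p}c_l^2+\sum_{q>p}(1-c_q^2)\prod_{p<l<q}c_l^2=1,$$

and elsewhere it is inherited from $G$. For almost every $\xi$ we have $\Phi(2^{-j}\xi)=1$ for all large $j$, which gives (S2).

To define the filter, put $H(\xi)=H_0(\xi)$ if $2\xi\notin\Omega+\mathbb Z$. If $2\xi=2^{-p}\theta+k$, put $H(\xi)=c_{p+1}(\theta)$ for even $k$ and $H(\xi)=s_{p+1}(\theta)$ for odd $k$. Then $H$ is 1-periodic. We check (S3) in each of the three cases.

(i) Let $2\xi\notin\Omega+\mathbb Z$, so that $\Phi(2\xi)=H_0(\xi)G(\xi)$. Either $\xi\notin\Omega+\mathbb Z$ and $\Phi(\xi)=G(\xi)$, or $\xi\in I+\mathbb Z$ and $H_0(\xi)=0$.

(ii) Let $k$ be even. Then $\xi=2^{-p-1}\theta+k/2$, and (6) gives $\Phi(2\xi)=c_{p+1}(\theta)\Phi(\xi)$.

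(iii) Let $k$ be odd. Then $\Phi(2\xi)$ is $2^{-1/2}s_{p+1}(\theta)$ for $|k|=1$ and is 0 otherwise. If $s_{p+1}(\theta)=0$, both sides of (S3) vanish. If not, then $p+1\ge7$ and $|\xi-k/2|<0.004$. Hence $\Phi(\xi)=G(\xi)$, which is $2^{-1/2}$ for $|k|=1$ and is 0 otherwise. ∎

### 3.2. No non-negative functions.

We shall make $\Phi$ vanish on a set on which the transform of a non-zero $f\ge0$ cannot vanish. By (S2), this set must thin out near the origin. We take it to be a slowly shrinking neighborhood of the dyadic dilates of a Cantor set.

Let $D_k,D_k'$, $k\ge1$, be independent and uniform on $\{-1,0,1\}$, and let

$$Y=\frac32\sum_{k\ge1}(D_k-D_k')8^{-k},\qquad g(x)=\mathbb E\,e^{2\pi ixY}.$$

Since $Y$ is a difference of two independent copies of a bounded variable, $g$ is real analytic and non-negative. As $g(0)=1$, it is positive almost everywhere.

The set $K$ of possible values of $Y$ is compact and symmetric. It has measure zero, being covered by $5^n$ intervals of length $O(8^{-n})$. Let $K_1$ and $K_2$ be the parts of $K$ for which $|D_1-D_1'|$ is 1 and 2, respectively. Since $\sum_{k\ge2}2\cdot8^{-k}=1/28$, the compact null set $E=2K_1\cup K_2$ satisfies

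$$E\subset\{15/56\le|\theta|\le27/56\}.$$

If $n$ is the first index with $D_n\ne D_n'$, then $8^{n-1}Y\in K_1\cup K_2$ and $|Y|\ge8^{-n}$. The probability that this index equals a given $n$ is at most $3^{1-n}$. Because $\sqrt8<3$, it follows that

$$Y\in\bigcup_{p\ge0}2^{-p}E\ \text{ almost surely},\qquad \mathbb E|Y|^{-1/2}\le\sum_n3^{1-n}8^{n/2}<\infty .\tag{7}$$

For $j\ge0$ put $\eta_j=2^{-j-8}$ and $U_j=\{\theta:\operatorname{dist}(\theta,E)<\eta_j\}$. These sets lie in $I$ and decrease to $E$.

**Lemma 3.2.** *There are positive integers $N_j$, $j\ge1$, with the following property. If $f\in L^2$ is non-negative, and $\widehat f=0$ a.e. on $2^{-p}U_j$ whenever $j\ge1$ and $0\le p<N_j$, then $f=0$.*

*Proof.* Let $T_j$ be uniform on $[1,1+\eta_j]$ and independent of $Y$. Given $Y=y\neq0$, the product $T_jY$ has a uniform density with $L^2$ norm $(\eta_j|y|)^{-1/2}$. By (7) and Minkowski's inequality, $T_jY$ has a density $h_j\in L^2$, and $h_j$ vanishes a.e. outside $\bigcup_{p\ge0}2^{-p}U_j$. Choose $N_j$ so that

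$$\int_{|\xi|\le2^{-N_j}}h_j^2\le j^{-2}.$$

The functions $g_j(x)=h_j^\vee(x)=\mathbb E\,g(T_jx)$ are non-negative and tend pointwise to $g$. For $f$ as in the statement, Plancherel's theorem gives

$$0\le\int fg_j=\int_{|\xi|\le2^{-N_j}}\widehat f\,h_j\le\|f\|_2/j .$$

By Fatou's lemma $\int fg=0$, and so $f=0$. ∎

**Theorem 3.3.** *Let $w$ be a regular majorant with $\ell$ unbounded; then there is a continuous even scaling function $\varphi=O(w)$ such that no $V_m$ contains a non-negative function other than 0.*

*Proof.* For $j\ge1$ choose a smooth even $\alpha_j:\mathbb R\to[0,\pi/2]$ that is supported in $U_{j-1}$ and equals $\pi/2$ on $U_j$. Let $0=q_0<q_1<\cdots$ be integers with $q_j\ge\max(7,N_j)$ for $j\ge1$. In (6) take $s_{q_j}=\sin\alpha_j$, and let all other $s_q$ be zero. For $\theta\notin E$ only finitely many $s_q(\theta)$ are non-zero, so Lemma 3.1 gives a scaling function $\varphi$.

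If $p<q_j$, then $\Phi=0$ on $2^{-p}U_j$, because the first product in (6) contains the factor $\cos\alpha_j$. The transform of every $f\in V_0$ therefore vanishes on these sets. By Lemma 3.2, $f\ge0$ implies $f=0$.

It remains to obtain continuity and decay. Let $q_{j-1}\le p<q_j$. If $\alpha_l(\theta)\ne0$ for some $l>j$, then $\cos\alpha_j(\theta)=0$. So the only values in (6) that can be non-zero are

$$\Phi(2^{-p}\theta)=\cos\alpha_j(\theta),\qquad\Phi(2^{-p}\theta\pm2^{q_j-p-1})=2^{-1/2}\sin\alpha_j(\theta).$$

The contributions of different $p$ to $\Phi-G$ have disjoint supports. Hence, in $L^2$,

$$\varphi(x)=G^\vee(x)+\sum_{j\ge1}\ \sum_{q_{j-1}\le p<q_j}2^{-p}\psi_j(2^{-p}x),\tag{8}$$

where

$$\psi_j(x)=(\cos\alpha_j-1)^\vee(x)+\sqrt2\cos(2^{q_j}\pi x)\,(\sin\alpha_j)^\vee(x).$$

We have $|\psi_j(x)|\le A_j\langle x\rangle^{-2}$, where $A_j$ depends on $\alpha_j$ but not on the integers $q_l$. The $j$th inner sum in (8) is thus bounded in modulus by

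$$A_j\sum_{p\ge q_{j-1}}\frac{2^p}{(2^p+|x|)^2}\le\frac{2A_j}{2^{q_{j-1}}+|x|}.$$

Since $\ell$ is non-decreasing, this is $O(w)$ for $j=1$. For $j\ge2$ it is at most $2^{-j}\min(1,w(x))$ for all $x$, provided $q_{j-1}$ is large enough. Indeed, the comparison with $w$ holds wherever $\ell(\langle x\rangle)\ge2^{j+1}A_j$, and $w$ is bounded below on the bounded set that remains. With these choices (8) converges uniformly and $\varphi=O(w)$. ∎

At the cost of two logarithms, the example can be made entire.

**Corollary 3.4.** *There is a band-limited scaling function with $|\varphi(x)|\le C\log^2(2+|x|)/\langle x\rangle$ such that no $V_m$ contains a non-negative function other than 0.*

*Proof.* Take $0=q_0<q_1<\cdots$ with $q_j\ge\max(7,N_j,2^j)$ for $j\ge1$. Put $s_q=1_{U_j}$ for $\max(6,q_{j-1})<q\le q_j$. Lemmas 3.1 and 3.2 apply as before. Since $s_qc_{q-1}=0$ for $q\ge8$, the second line of (6) vanishes unless $q=p+1$ or $q=7$. Hence $\Phi$ has bounded support.

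For $q_{j-1}\le p<q_j$, the contribution of $p$ to $\Phi-G$ consists of three translates of $1_{2^{-p}U_j}$, with coefficients of modulus at most 1. The set $U_j$ has at most $2^{j+7}\le C(p+1)$ components. Therefore

$$|\varphi(x)-G^\vee(x)|\le C\sum_{p\ge0}\min\big(2^{-p},(p+1)/|x|\big)\le C\log^2(2+|x|)/\langle x\rangle.\qquad∎$$

### 3.3. No densities.

In case b, positive functions exist by Theorem 2.3, so we need an obstruction that applies only to integrable ones. The Zak transform supplies it.

**Lemma 3.5.** *Let $\Phi$ in (6) be continuous. Suppose there are $\xi_j\to0$ such that $\Phi(\xi_j)>0$, only finitely many $\Phi(\xi_j+k)$ are non-zero for each $j$, and*

$$\sum_k\Phi(\xi_j+k)\ge2\Phi(\xi_j);$$

*then $V_0$ contains no density.*

*Proof.* Let $f\in V_0$ be a density. Since $\widehat f=\mu\Phi$ with $\mu$ periodic,

$$\widehat f(\xi+k)\Phi(\xi)=\widehat f(\xi)\Phi(\xi+k)$$

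almost everywhere, and by continuity everywhere. Taking $\xi=0$ gives $\widehat f(k)=0$ for $k\ne0$. Thus $\sum_nf(x+n)=1$ a.e., and the periodic function

$$z_j(x)=\sum_nf(x+n)e^{-2\pi i\xi_j(x+n)}$$

satisfies $|z_j|\le1$ a.e. Its Fourier coefficients are $\widehat f(\xi_j+k)=\widehat f(\xi_j)\Phi(\xi_j+k)/\Phi(\xi_j)$, so it agrees a.e. with a trigonometric polynomial. Evaluating that polynomial at 0 gives $2|\widehat f(\xi_j)|\le1$. This contradicts $\widehat f(\xi_j)\to\widehat f(0)=1$. ∎

Each $\xi_j$ will be produced by its own perturbation of $G$. The perturbation must change $\sum_k\Phi(\xi_j+k)$ by a fixed amount, while changing $\varphi$ very little, both in $L^1$ and relative to $w$. We achieve this by spreading it over many scales in frequency and over many more in space.

Assume that $\ell$ is non-increasing and $\int w=\infty$, so that $\sum_k\ell(2^k)=\infty$. For integers $7\le P\le Q$ put

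$$\sigma^2=\Big(\sum_{q=P}^Q\frac1q\Big)^{-1},\qquad\epsilon_q=\frac{\sigma^2}q\quad(P\le q\le Q),$$

and $\epsilon_q=0$ for other $q$. Then

$$\sum_q\epsilon_q=1,\qquad\sum_qq\epsilon_q^2=\sigma^2,\tag{9}$$

and $\sigma\to0$ as $Q\to\infty$ with $P$ fixed.

Fix a smooth even $\beta:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals 1 on $[-\frac12,\frac12]$. Choose $\theta_0$ and an integer $k_0$ with $[\theta_0-2^{-k_0},\theta_0+2^{-k_0}]\subset(0.26,0.49)$. For $k_1\ge k_0$ put

$$\Lambda=\sum_{k=k_0}^{k_1}\ell(2^k),\qquad\lambda_k=\frac{\ell(2^k)}\Lambda\quad(k_0\le k\le k_1),\qquad\chi(t)=\sum_k\lambda_k\beta(2^kt),$$

with $\lambda_k=0$ for other $k$. Thus $0\le\chi\le1=\chi(0)$. We call the choice

$$s_q(\theta)=\epsilon_q\,\chi(|\theta|-\theta_0)\tag{10}$$

a *block*. Its effect on the scaling function is $\psi=(\Phi-G)^\vee$, with $\Phi$ given by (6).

**Lemma 3.6.** *Let $\sigma\le\frac13$ and $Q\lambda_{k_0}\le1$; then $\psi$ is a Schwartz function, and*

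(i) $\|\psi\|_1\le C\sigma$,

(ii) $|\psi^{(r)}(x)|\le C_{Q,r}\,w(x)/\Lambda$ *for* $r=0,1,2,\dots$,

*where $C$ depends only on $\beta$, and $C_{Q,r}$ only on $\beta$, $Q$ and $r$.*

*Proof.* By (6), $\widehat\psi$ is a finite sum of smooth terms,

$$\widehat\psi(\xi)=\sum_\nu F_\nu\big(\chi(2^{p_\nu}(\xi-\omega_\nu))\big),$$

supported in the disjoint intervals $|\xi-\omega_\nu|\le2^{-k_0-p_\nu}$. We list the terms with $p_\nu=p$, where $0\le p<Q$, and assign a size $a_\nu$ to each. There are two with $\omega_\nu=\pm2^{-p}\theta_0$, for which

$$F_\nu(u)=\prod_{l>p}(1-\epsilon_l^2u^2)^{1/2}-1,\qquad a_\nu=\sum_{l>p}\epsilon_l^2 .$$

For each $q$ with $p<q\le Q$ there are four with $\omega_\nu=\pm2^{-p}\theta_0\pm2^{q-p-1}$, for which

$$F_\nu(u)=2^{-1/2}\epsilon_qu\prod_{p<l<q}(1-\epsilon_l^2u^2)^{1/2},\qquad a_\nu=\epsilon_q .$$

Since $\sum\epsilon_l^2\le1/63$, each $F_\nu$ is analytic and bounded by $Ca_\nu$ on the disc $|u|\le2$. By Cauchy's estimates its first three derivatives are bounded by $Ca_\nu$ on $[0,1]$. Also $F_\nu(0)=0$, and by (9),

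$$\sum_\nu a_\nu^2\le6\sum_{p\ge0}\sum_{q>p}\epsilon_q^2=6\sigma^2.\tag{11}$$

Put $S_k=\sum_{l<k}\lambda_l$. Wherever $\beta(2^kt)\ne0$, we have $\beta(2^lt)=1$ for all $l<k$. Adding the terms of $\chi$ one at a time therefore gives

$$F_\nu(\chi(t))=\sum_kb_{\nu,k}(2^kt),\qquad b_{\nu,k}(t)=F_\nu(S_k+\lambda_k\beta(t))-F_\nu(S_k).$$

Each $b_{\nu,k}$ is supported in $[-1,1]$ and has $C^3$ norm at most $Ca_\nu\lambda_k$, and

$$\widehat\psi(\xi)=\sum_{\nu,k}b_{\nu,k}\big(2^{k+p_\nu}(\xi-\omega_\nu)\big).\tag{12}$$

To prove (i), let $\widehat v_n$ be the sum of the terms in (12) with $k+p_\nu=n$, and let $M_n=\max_{0\le p<Q}\lambda_{n-p}$. There is at most one such term for each $\nu$, so their supports are disjoint. By (11),

$$\|\widehat v_n\|_2\le C\sigma M_n2^{-n/2},\qquad\|(\widehat v_n)'\|_2\le C\sigma M_n2^{n/2}.$$

As in the Carlson–Beurling inequality, we apply Cauchy–Schwarz separately on $|x|\le2^n$ and on $|x|>2^n$. This gives

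$$\|v_n\|_1\le C\big(2^{n/2}\|\widehat v_n\|_2+2^{-n/2}\|(\widehat v_n)'\|_2\big)\le C\sigma M_n .$$

The $\lambda_k$ are non-increasing for $k\ge k_0$. Hence $M_n=0$ for $n<k_0$, $M_n\le\lambda_{k_0}$ for all $n$, and $M_n\le\lambda_{n-Q}$ for $n\ge k_0+Q$. So $\sum M_n\le Q\lambda_{k_0}+1\le2$, and (i) follows.

To prove (ii), multiply each term of (12) by $(2\pi i\xi)^r$. Estimate its inverse transform both directly and after three integrations by parts. The numbers $p_\nu$ and $|\omega_\nu|$, and the number of indices $\nu$, are bounded in terms of $Q$. We obtain

$$|\psi^{(r)}(x)|\le C_{Q,r}\sum_k\lambda_k2^{-k}\langle2^{-k}x\rangle^{-3}\le\frac{C_{Q,r}}\Lambda\sum_{k\ge0}\frac{4^k\ell(2^k)}{(2^k+|x|)^3}.$$

Let $t=\langle x\rangle$. For $2^k\le t$ use $2^k\ell(2^k)\le t\ell(t)$, and for $2^k>t$ use $\ell(2^k)\le\ell(t)$. Each part of the last sum is then at most $2\ell(t)/t=2w(x)$. ∎

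**Theorem 3.7.** *Let $w$ be a regular majorant with $\int w=\infty$; then there is an even scaling function $\varphi\in L^1\cap C^\infty$, with $\varphi^{(r)}=O(w)$ for every $r\ge0$, such that no $V_m$ contains a density.*

*Proof.* If $\ell$ is non-decreasing, replace it by the constant $\ell(1)$. We may thus assume that $\ell$ is non-increasing.

Choose infinitely many disjoint closed intervals in $(0.26,0.49)$, with centers $\theta_j$, $j\ge1$, and with radii that are powers of 2. On the $j$th interval place a block with $P=j+6$ and with $Q$ so large that $\sigma\le3^{-j}$. As $k_1\to\infty$ we have $\Lambda\to\infty$ and $\lambda_{k_0}\to0$. By Lemma 3.6 we can therefore choose $k_1$ so that the effect $\psi_j$ of this block satisfies

$$\|\psi_j\|_1\le C3^{-j},\qquad|\psi_j^{(r)}|\le2^{-j}w\quad(0\le r\le j).$$

Let $s_q$ be the sum of the functions (10) over all blocks. At most one block is active at any $\theta$. Hence Lemma 3.1 applies, $\Phi=G+\sum\widehat\psi_j$, and

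$$\varphi=G^\vee+\sum_j\psi_j .$$

This series converges in $L^1$, so $\varphi\in L^1$ and $\Phi$ is continuous. Since $w$ is bounded, every differentiated series converges uniformly. Its sum is $O(w)$, because $G^\vee$ and the finitely many $\psi_j$ with $j<r$ are Schwartz functions.

Let $\xi_j=2^{-j-5}\theta_j$, which corresponds to $p=P-1$ in the $j$th block. Here $s_q(\theta_j)=\epsilon_q$. So $\Phi(\xi_j)>0$, and only finitely many $\Phi(\xi_j+k)$ are non-zero. By (6) and (9),

$$\sum_k\frac{\Phi(\xi_j+k)}{\Phi(\xi_j)}=1+\sqrt2\sum_{q=P}^Q\frac{\epsilon_q}{\prod_{l\ge q}c_l(\theta_j)}\ge1+\sqrt2 .$$

Lemma 3.5 completes the proof. ∎

### 3.4. Back to estimators.

Proposition 2.1 and Theorems 2.3, 3.3 and 3.7 combine to give both thresholds.

**Theorem 3.8.** *Let $w$ be a regular majorant, and let $\mathcal S(w)$ be the class of continuous scaling functions that are $O(w)$; then*

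(i) *$V_0$ contains a density for every $\varphi\in\mathcal S(w)$ if and only if $\int w<\infty$;*

(ii) *$V_0$ contains a non-zero non-negative function for every $\varphi\in\mathcal S(w)$ if and only if $w(x)=O(1/|x|)$.*

For the scaling functions of Theorem 3.7, no estimate lying in $\bigcup_mV_m$ is a density. This holds for every sample and for linear and non-linear rules alike, even if $m$ depends on the data. For those of Theorem 3.3, every such real estimate is either zero or negative on a set of positive measure.

We have not determined whether the second phenomenon can also occur for a continuous *integrable* scaling function.

## 4. Tails.

We now ask how far the conclusion of Walter and Shen can be improved under their own hypothesis. Let $\varphi$ be a continuous scaling function of compact support with $\int\varphi=1$. Passing from $\varphi$ to $\rho_r$ replaces compact support by exponential tails. For certain scaling vectors this loss can be avoided [R-V]. For a single scaling function it cannot, and the best rate is determined by the finite sum

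$$Z(x,t)=\sum_j\varphi(x+j)e^{tj},\qquad0\le x\le1,\quad t\in\mathbb R.$$

Put

$$a_*=\sup\{a\ge0:\ Z(x,t)>0\text{ for all }0\le x\le1,\ |t|\le a\}.$$

**Theorem 4.1.** *Let $\varphi$ be a continuous scaling function of compact support with $\int\varphi=1$; then $0<a_*<\infty$, and*

(i) *every non-zero $f\ge0$ in $V_0$ has $\int f(x)e^{a_*|x|}dx=\infty$;*

(ii) *for each $0<a<a_*$, $V_0$ contains a positive density $\rho=O(e^{-a|x|})$ whose translates form a Riesz basis of $V_0$.*

*Proof.* By (3), $Z(x,0)=1$, so $a_*>0$. Orthonormality gives

$$\int_0^1Z(x,t)Z(x,-t)\,dx=1\qquad(t\in\mathbb R).\tag{13}$$

On some interval of $x$, at least two of the numbers $\varphi(x+j)$ are non-zero. Otherwise (3) would force the continuous function $\varphi$ to take only the values 0 and 1. On that interval $|Z(x,t)Z(x,-t)|\to\infty$ as $t\to\infty$. If $a_*$ were infinite, the integrand in (13) would be positive, and Fatou's lemma would give a contradiction. So $a_*<\infty$. By compactness, $Z(x_0,t_0)=0$ for some $x_0$ and some $t_0\in\{-a_*,a_*\}$.

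(i) Let $f=\sum c_n\varphi(\cdot-n)\ge0$ and suppose the integral is finite. The sum is locally finite, so $f$ is continuous. From $c_n=\int f(x)\varphi(x-n)dx$ we get $\sum|c_n|e^{a_*|n|}<\infty$. Hence, for $|t|\le a_*$,

$$\sum_nf(x_0+n)e^{tn}=Z(x_0,t)\sum_nc_ne^{tn}.$$

Taking $t=t_0$ shows that $f(x_0+n)=0$ for all $n$. Taking $t=0$ then gives $\int f=\sum c_n=0$, so $f=0$.

(ii) Let $v(y)=a\sqrt{R^2+y^2}$, $c_n=e^{-v(n)}$ and $\rho=\sum c_n\varphi(\cdot-n)$. Since $|v'|\le a$ and $|v''|\le a/R$,

$$\frac{\rho(x+n)}{c_n}=\sum_j\frac{c_{n-j}}{c_n}\varphi(x+j)=Z(x,v'(n))+O(1/R),$$

uniformly in $n$ and $0\le x\le1$. For large $R$ this lies between two positive constants. So $\rho$ is positive and is $O(e^{-a|x|})$.

The classical formula

$$e^{-a\sqrt s}=\frac a{2\sqrt\pi}\int_0^\infty e^{-su}u^{-3/2}e^{-a^2/(4u)}du$$

shows that $(c_n)$ is a positive mixture of the sequences $(e^{-un^2})$. These have strictly positive Fourier series, by Poisson summation. The continuous function $\sum c_ne^{-2\pi in\xi}$ is therefore strictly positive, which gives the Riesz property. Dividing $\rho$ by its integral finishes the proof. ∎

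In particular, (2) can be non-negative only if $r\ge e^{-a_*}$. Moreover, for such a $\varphi$ no density in $V_m$ has compact support. Any estimator that is a density in $V_m$ must therefore put mass outside every bounded interval, even when the true density has compact support.
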